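# The Optimal Trade-off between Convergence Rate and Disturbance Resilience in Distributed Resource Allocation over Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider resource allocation over stochastic networks when the agents' states are disturbed and each gradient is measured at the disturbed state. Ding, Zhu, Chen and Guan proved linear convergence in this setting for exponentially decaying disturbances and small, network-dependent stepsizes. We propose an algorithm that tolerates arbitrary disturbances, under stepsize conditions that each agent can check alone. Let $\kappa$ be the condition number of the costs and $\tau$ a mixing parameter of the network. For every time constant $K\ge320\tau\sqrt\kappa$, the algorithm can be tuned to converge as $e^{-k/K}$ with disturbance gain $O(\sqrt\kappa+\kappa/\sqrt K)$. This gain contains no network quantity. We prove that no algorithm has a gain of smaller order on any network, and that the order of the range of $K$ cannot be improved in general. The trade-off extends to dependent and directed networks.

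## I. Introduction

Economic dispatch and many related tasks require agents to divide a fixed amount of resource at least total cost. The links between agents fail at random, and the allocation is a physical quantity that noise, faults or attacks can displace. An algorithm is therefore judged by two numbers. Its *time constant* $K$ is the number of rounds needed to reduce the initial error by a constant factor. Its *gain* $\Gamma$ is the ratio of the residual error to the size of a persistent disturbance.

The weighted gradient method [2] cannot recover once the state leaves the feasible set. Ding et al. [1] repair this with a deviation-tracking algorithm (DTA). They prove linear convergence in mean square over i.i.d. networks under exponentially decaying disturbances, and they also treat uncoordinated stepsizes. However, their stepsize conditions involve global quantities, and their time constant is at least of order $\kappa/\lambda$, where $\lambda$ is the spectral gap of the mean network. We show in Section VII that the gain of DTA also grows as the network gets worse.

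Faster rates are known without disturbances. Optimal methods for fixed networks appear in [3], [4], and accelerated sketch descent [5] covers random ones. For consensus optimization, [6] attains the analogue of our time constant $\tau\sqrt\kappa$, and [7] settles time-varying networks. These works do not study disturbed states. The ADMM-based methods [8], [9] tolerate packet losses, and [9] also tolerates additive errors, but neither is shown to have an optimal rate or gain.

For a single processor, Devolder, Glineur and Nesterov [10], [11] treat gradients at shifted points as an inexact oracle. They show that acceleration must amplify the errors of such oracles, and they construct intermediate methods. The shape of our trade-off comes from their work. We determine what a stochastic network adds: it restricts the range of $K$, and it costs nothing in $\Gamma$.

Our contributions are as follows.

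1. Under the network assumption of [1], we give an algorithm that is stable under arbitrary disturbances. Each agent may choose all its stepsizes from its own cost constants and the reliability of its own links (Theorem 1).
2. We attain $\Gamma=O(\sqrt\kappa+\kappa/\sqrt K)$ for every $K\ge320\tau\sqrt\kappa$, where $\tau\le\sqrt2/\lambda$ (Theorem 2). If $\tau\ge\sqrt\kappa$, the accelerated rate and the least possible gain are attained together. To our knowledge this is new even for fixed networks.
3. We prove matching lower bounds for all randomized algorithms that measure gradients at the state, with no limit on memory or message size (Theorem 3).
4. We extend the trade-off to networks that are neither independent over time nor symmetric (Theorem 4).

*Notation.* Bold vectors such as $\boldsymbol x\in\mathbb R^{n\times u}$ stack the local variables $x_i\in\mathbb R^u$. Norms and inner products are Euclidean (Frobenius), $\|\boldsymbol q\|_M^2=\langle\boldsymbol q,M\boldsymbol q\rangle$, and $\|\cdot\|_E=(\mathbb E\|\cdot\|^2)^{1/2}$. We write $\Pi=I-\boldsymbol1\boldsymbol1^T/n$ and $\check{\boldsymbol q}=\Pi\boldsymbol q$, and $M^\dagger$ is the pseudoinverse. For stepsizes, $\overline\beta$ and $\underline\beta$ are the largest and smallest $\beta_i$. When the round is omitted, a superscript $+$ marks the next iterate.

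## II. Problem Formulation

A group of $n\ge2$ agents must solve

$$\min_{\boldsymbol x}\ f(\boldsymbol x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i.\tag1$$

**Assumption 1.** Each $f_i:\mathbb R^u\to\mathbb R$ is $\eta_i$-strongly convex and has a $\varphi_i$-Lipschitz gradient, where $0<\eta\le\eta_i\le\varphi_i\le\varphi$.

Put $\kappa_i=\varphi_i/\eta_i$ and $\kappa=\varphi/\eta$. In round $k$, agent $i$ issues a command $c_i(k)$ and its state becomes

$$x_i(k)=c_i(k)+\zeta_i(k).\tag2$$

It observes $x_i(k)$ and $\nabla f_i(x_i(k))$. It then receives messages from the agents $j$ with $w_{ij}(k)>0$. Let $\mathcal F_k$ be the history up to and including the observations of round $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 2.** The matrices $W(k)=[w_{ij}(k)]$ are identically distributed, symmetric and doubly stochastic, and $W(k)$ is independent of $\mathcal F_k$. With $L(k)=I-W(k)$, the second smallest eigenvalue $\lambda$ of $\bar L=\mathbb EL(k)$ is positive.

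**Assumption 3.** The disturbance $\boldsymbol\zeta(k)$ is $\mathcal F_k$-measurable and square integrable.

The disturbance need not decay or have zero mean, and it may react to the commands. As in [1], it acts on the physical state only.

Let $\chi$ be the least number such that $\mathbb E[L\bar L^\dagger L]\preceq\chi\bar L$, and set

$$\tau=\sqrt{\chi/\lambda}.\tag3$$

The number $\chi$ plays the role of the effective resistance in [6]. Jensen's inequality and $L^2\preceq2L$ give $1\le\chi\le2/\lambda$. Hence $1/\sqrt2\le\tau\le\sqrt2/\lambda$ and $\chi\le\sqrt2\tau$.

An *algorithm* is any measurable rule, possibly using shared randomness, that learns about the costs only through the observations above. It may know $\eta$, $\varphi$, the demands and the law of the network. DTA and the weighted gradient method are of this type. Measuring the gradient at the state is what makes resilience a real question: agents able to evaluate gradients anywhere could optimize an undisturbed internal copy.

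## III. Algorithm Development

### A. Optimality conditions and performance criterion

The solution $\boldsymbol x^*$ of (1) is the unique feasible point at which all $\nabla f_i(x_i^*)$ equal a common price $\mu^*$. We measure the size of an instance by

$$R^2=\frac2\eta(F+F'),\qquad F=f(\boldsymbol d)-f(\boldsymbol x^*),\qquad F'=\frac{n\|\mu^*\|^2}{2\varphi}.\tag4$$

Strong convexity gives $F\ge\frac\eta2\|\boldsymbol d-\boldsymbol x^*\|^2$.

Fix $\eta$, $\varphi$ and the network. We call $(K,\Gamma)$ *attainable with constant $C$* if, for every $u$, some algorithm satisfies

$$\|\boldsymbol x(k)-\boldsymbol x^*\|_E\le Ce^{-k/K}R+\Gamma\delta\qquad(k\ge0)\tag5$$

for all costs, all demands, all $\delta\ge0$ and all disturbances with $\sup_k\|\boldsymbol\zeta(k)\|_E\le\delta$.

### B. The two-layer method

Agent $i$ stores two allocation estimates $y_i,z_i$, a price estimate $s_i$, and the net amount $b_i$ taken over from other agents. It has positive stepsizes $\alpha_i,\beta_i,\gamma_i,\sigma_i$. Let $D_\sigma=\operatorname{diag}(\sigma_i)$. Let $A(k)$ and $B(k)$ be the Laplacians with edge weights

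$$\tfrac12w_{ij}(k)\min\{\sigma_i,\sigma_j\}\qquad\text{and}\qquad w_{ij}(k)\min\{\gamma_i,\gamma_j\},$$

and let $\bar A,\bar B$ be their means.

**Algorithm 1.** Choose any deterministic $\boldsymbol y(0),\boldsymbol z(0),\boldsymbol s(0)$ and set $\boldsymbol b(0)=0$. In every round:

1. Command $c_i=(1-\alpha_i)z_i+\alpha_iy_i$, and observe $x_i$ and $\nabla f_i(x_i)$.
2. Find the unique solution $(v_i,p_i)$ of the linear equations
$$p_i=\nabla f_i(x_i)+\tfrac{\eta_i}2(v_i-x_i)+4\alpha_i\varphi_i(v_i-y_i),\tag6$$
$$v_i-d_i=b_i+\sigma_i(s_i-p_i).\tag7$$
3. Set $y_i^+=y_i+4\alpha_i\beta_i\kappa_i(v_i-y_i)$ and $z_i^+=z_i+\beta_i(v_i-z_i)$.
4. Send $p_i,\sigma_i,\gamma_i$ to the neighbors, and set
$$\boldsymbol s^+=\boldsymbol p-D_\sigma^{-1}A(k)\boldsymbol p,\qquad\boldsymbol b^+=\boldsymbol b-B(k)\boldsymbol p.$$

Steps 1–3 form a local layer, modeled on the intermediate gradient method [11]. Step 4 is a network layer. The layers meet only in (7), which balances a planned allocation $v_i$ rather than the disturbed state $x_i$. We analyze them separately, following the passivity viewpoint of [12].

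## IV. Convergence Analysis with Uncoordinated Stepsizes

The stepsize conditions are

$$\frac1{2\sqrt{\kappa_i}}\le\alpha_i\le1,\qquad\beta_i\le\frac1{4\alpha_i\kappa_i},\tag8$$

$$\mathbb E[B\bar B^\dagger B]\preceq\bar A/2.\tag9$$

A tilde denotes an error: we subtract $x_i^*$ from $c_i,v_i,y_i,z_i$, subtract $\mu^*$ from $p_i,s_i$, and subtract $x_i^*-d_i$ from $b_i$. Then $\boldsymbol1^T\tilde{\boldsymbol b}=0$, and (7) reads $\tilde{\boldsymbol v}=\tilde{\boldsymbol b}+D_\sigma(\boldsymbol s-\boldsymbol p)$. Consequently

$$\langle\tilde{\boldsymbol p},\tilde{\boldsymbol v}\rangle=\langle\tilde{\boldsymbol p},\tilde{\boldsymbol b}\rangle+\tfrac12\left(\|\tilde{\boldsymbol s}\|_{D_\sigma}^2-\|\tilde{\boldsymbol p}\|_{D_\sigma}^2-\|\boldsymbol s-\boldsymbol p\|_{D_\sigma}^2\right).\tag{10}$$

Define

$$h_i(w)=f_i(w)-f_i(x_i^*)-\langle\mu^*,w-x_i^*\rangle-\tfrac{\eta_i}4\|w-x_i^*\|^2,$$

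$$S_i=h_i(z_i)+\tfrac{\eta_i}2\|\tilde y_i\|^2,\qquad J=\langle\tilde{\boldsymbol p},\tilde{\boldsymbol v}\rangle-\frac\eta8\|\tilde{\boldsymbol v}\|^2-\frac{\|\tilde{\boldsymbol p}\|^2}{80\varphi}.$$

**Lemma 1.** Under Assumption 1 and (8), we have $\eta_i\|\tilde c_i\|^2\le4S_i$, and Steps 1–3 give

$$\sum_i\frac{S_i^+-S_i}{\beta_i}\le-\frac14\sum_iS_i+J+\sum_i\frac{\varphi_i}{\alpha_i}\|\zeta_i\|^2.$$

**Lemma 2.** Suppose Assumption 2 and (9) hold, and let

$$r=\min\left\{\frac{\eta\lambda\underline\gamma}{16},\ \frac1{320\overline\sigma\varphi},\ \frac{\underline\gamma}{8\overline\sigma}\right\}.$$

There is a quadratic form $U$ in $(\tilde{\boldsymbol s},\tilde{\boldsymbol b})$ such that

$$0\le U\le\overline\sigma\|\tilde{\boldsymbol s}\|^2+\frac{\|\tilde{\boldsymbol b}\|^2}{\lambda\underline\gamma},\qquad\mathbb E_kU^+\le(1-r)U-J.$$

**Lemma 3.** Under Assumption 2, condition (9) holds in each of the following cases.

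(a) For every $i$, $\gamma_i\le\theta_i\sigma_i/4$, where $\theta_i$ is the minimum of $(\mathbb Ew_{ij})^2/\mathbb Ew_{ij}^2$ over $j\ne i$ with $\mathbb Ew_{ij}>0$.

(b) All agents use the same $\sigma$ and the same $\gamma\le\sigma/(4\chi)$.

The lemmas are proved in Appendices A–C.

**Theorem 1.** Suppose Assumptions 1–3, (8) and (9) hold. Let

$$V=\sum_i\frac{S_i}{\beta_i}+U,\qquad q=1-\min\{\underline\beta/4,\ r\},\qquad\omega(k)=\sum_i\frac{\varphi_i}{\alpha_i}\|\zeta_i(k)\|_E^2.$$

Then Algorithm 1 satisfies, for all $k\ge0$,

$$\sum_i\eta_i\|c_i(k)-x_i^*\|_E^2\le4\overline\beta\Big(q^kV(0)+\sum_{t<k}q^{k-1-t}\omega(t)\Big),\tag{11}$$

$$\sum_{t<k}\sum_i\eta_i\|c_i(t)-x_i^*\|_E^2\le16V(0)+16\sum_{t<k}\omega(t).\tag{12}$$

*Proof.* The updates are Lipschitz, so all iterates are square integrable. Adding Lemmas 1 and 2 cancels $J$ and gives

$$\mathbb EV(k+1)\le\mathbb EV(k)-\mathbb E\Big[\tfrac14\sum_iS_i(k)+rU(k)\Big]+\omega(k).$$

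The bracket is at least $(1-q)V(k)$. Iterating and using $\sum_i\eta_i\|\tilde c_i\|^2\le4\sum_iS_i\le4\overline\beta V$ proves (11). The bracket is also at least $\frac1{16}\sum_i\eta_i\|\tilde c_i\|^2$. Summing over rounds and using $V\ge0$ proves (12). ∎

**Corollary 1.** Under the same conditions, $\boldsymbol x(k)\to\boldsymbol x^*$ in mean square whenever $\|\boldsymbol\zeta(k)\|_E\to0$. The convergence is linear if $\|\boldsymbol\zeta(k)\|_E$ decays geometrically.

*Proof.* Combine (2) with (11). Convolution with $q^k$ preserves both convergence to zero and geometric decay. ∎

**Remark 1.** If each link has a fixed weight when it works, $\theta_i$ is the smallest success probability among the links of agent $i$. Conditions (8) and (a) are thus local, and they allow any ratio between the stepsizes of different agents. For every such choice, the disturbance term in (12) is independent of the network.

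## V. Resilience Properties

### A. Choice of the stepsizes

The best performance is obtained by tuning with the global constants.

**Theorem 2.** Suppose Assumptions 1–3 hold. For every $K\ge320\tau\sqrt\kappa$, Algorithm 1 attains (5) with

$$C=2,\qquad\Gamma=\max\left\{5\sqrt\kappa,\ \frac{29\kappa}{\sqrt K}\right\}.$$

It suffices to take $\eta_i=\eta$, $\varphi_i=\varphi$, $\boldsymbol y(0)=\boldsymbol z(0)=\boldsymbol d$, $\boldsymbol s(0)=0$, and

$$\alpha=\min\Big\{1,\frac K{32\kappa}\Big\},\quad\beta=\frac8K,\quad\sigma=\frac\tau{2\sqrt{\eta\varphi}},\quad\gamma=\frac\sigma{4\chi}.$$

*Proof.* Condition (8) holds because $K/(32\kappa)\ge10\tau/\sqrt\kappa$ and $4\alpha\beta\kappa\le1$. Lemma 3(b) gives (9).

The three terms defining $r$ are $1/(128\tau\sqrt\kappa)$, $1/(160\tau\sqrt\kappa)$ and $1/(32\chi)$. Since $\chi\le\sqrt2\tau$, we get $r\ge2/K$, and so $q=1-2/K$.

At the start,

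$$\sum_iS_i=F+\tfrac\eta4\|\boldsymbol d-\boldsymbol x^*\|^2\le\tfrac32F,\qquad U\le\tau\sqrt\kappa\,(F'+16F).$$

As $\beta\tau\sqrt\kappa\le1/40$, it follows that $\beta V(0)\le2(F+F')=\eta R^2$. Now (11) yields

$$\|\boldsymbol c(k)-\boldsymbol x^*\|_E^2\le4e^{-2k/K}R^2+16\kappa\delta^2/\alpha.$$

By (2), the gain is at most $1+4\sqrt{\kappa/\alpha}\le5\sqrt{\kappa/\alpha}$, which is at most the stated $\Gamma$. ∎

### B. Lower bounds

Let $n$ be a multiple of 3. In the *lossy path*, with probability $\theta$ all links of the path on $n$ agents work with weight $1/3$, and otherwise none works. Here $\chi=1/\theta$ and $\lambda=\frac{2\theta}3(1-\cos\frac\pi n)\ge\theta/n^2$, so $\tau\le n/\theta$.

Our instances adapt the maximum function of [13] and the split chain of [14]. Passing from nonsmooth problems to inexact gradients is an idea of [10]. To cover randomized algorithms we hide random directions, as in [15].

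Split $\mathbb R^u$ into $M$ blocks of $N$ coordinates. Let $\nu_1,\dots,\nu_M$ be independent of each other, of the network and of the algorithm's random seed. The vector $\nu_a$ has independent uniform entries $\pm N^{-1/2}$ in block $a$ and vanishes elsewhere. These vectors are orthonormal.

For $\varepsilon>0$, call an instance built from them *hidden* if there are integer levels $\ell_i(k)\le\ell_i'(k)$, determined by the network sequence, with the following properties.

- The demands depend only on the $\nu_a$ with $a\le\min_i\ell_i(0)$.
- We have $\ell_i(k+1)\ge\ell_j'(k)$ whenever $j=i$ or $w_{ij}(k)>0$.
- There is a map, depending only on the $\nu_a$ with $a\le\ell_i'(k)$, that returns the observation of agent $i$ from $c_i(k)$ whenever
$$|\langle\nu_a,c_i(k)\rangle|\le\varepsilon\quad\text{for all }a>\ell_i(k).\tag{13}$$

**Lemma 4.** Fix $M$, $\varepsilon$ and a horizon $k$. Suppose the instance is hidden and $\max_{t\le k}\mathbb E\|\boldsymbol c(t)\|^2$ is bounded uniformly in $N$. Then, with probability tending to one as $N\to\infty$, (13) holds for all agents and all rounds up to $k$.

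The proof is in Appendix D.

**Theorem 3.** Let $\kappa\ge2$ and $K,C\ge1$, and suppose $(K,\Gamma)$ is attainable with constant $C$.

(i) On every network satisfying Assumption 2,

$$\Gamma\ge\max\left\{\frac{\sqrt{\kappa-1}}9,\ \frac{\kappa-1}{8\sqrt{K\ln(10C)}}\right\}.$$

(ii) On the lossy path,

$$K\ge\frac{n\sqrt{\kappa-1}}{15\theta}\ge\frac{\tau\sqrt{\kappa-1}}{15}.$$

*Proof.* Put $\varphi'=\varphi-\eta\ge\eta$ and $\eta'=n\eta/(n-1)\in(\eta,2\eta]$. For a convex $g$, the Moreau envelope

$$\hat g(x)=\min_w\{g(w)+\tfrac{\varphi'}2\|x-w\|^2\}$$

is convex. Its gradient is $\varphi'(x-w)$, where $w$ is the minimizer, and this gradient is $\varphi'$-Lipschitz. In particular,

$$\xi\in\partial g(w)\ \Longrightarrow\ \nabla\hat g(w+\xi/\varphi')=\xi.\tag{14}$$

For (i), take $\boldsymbol d=0$, $f_1=\hat g+\frac\eta2\|\cdot\|^2$, and $f_i=\frac\eta2\|\cdot\|^2$ for $i>1$. Only agent 1 is disturbed. The optimality conditions become

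$$\nabla\hat g(x_1^*)=-\eta'x_1^*,\qquad\mu^*=-\eta x_1^*/(n-1).$$

*Step 1: the first bound in (i).* Let $u=2$, $G=\varphi'\delta/2$ and $t=\delta\sqrt{(\kappa-1)/18}$, so that $9\eta t^2=G\delta$. Define

$$g_0(w)=G|w_1|+\tfrac\eta2w_2^2,\qquad g_\pm(w)=\max\{g_0(w),\ 4\eta t^2\pm\eta tw_2\}.$$

The first entry of the maximum minus the second equals

$$G|w_1|+\tfrac\eta2(w_2\mp t)^2-\tfrac92\eta t^2.\tag{15}$$

Thus $g_\pm\ge g_0$, with equality when $|w_1|\ge\delta/2$.

Suppose the first coordinate of $x$ has modulus at least $\delta$. The minimizer defining $\hat g_0(x)$ then has $|w_1|\ge\delta-G/\varphi'=\delta/2$, so it is also the minimizer for $\hat g_\pm(x)$. Hence $\nabla\hat g_+(x)=\nabla\hat g_-(x)$.

Let the disturbance move the first coordinate of $c_1(k)$ to a nearest point outside $(-\delta,\delta)$. Its norm is at most $\delta$, and the two instances $g_\pm$ produce the same trajectory.

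Their solutions differ. Take $\xi=(0,\pm\eta t)$ and $w=-(1/\eta'+1/\varphi')\xi$. Then $|w_2\mp t|\le3t$, so (15) is nonpositive and $\xi\in\partial g_\pm(w)$. By (14), $x_1^*=-\xi/\eta'$. The two solutions are therefore at least $2\eta t/\eta'\ge t$ apart. Letting $k\to\infty$ in (5) gives $2\Gamma\delta\ge t$, which proves the first bound.

*Step 2: the second bound in (i).* Let $k=\lceil K\ln(10C)\rceil$ and $M=2(k+1)\le4K\ln(10C)$. Take

$$g(w)=\varphi'\delta\max_{a\le M}\{\langle\nu_a,w\rangle-3a\varepsilon\}.$$

The disturbance is $\delta\nu_a$, where $a$ is the least maximizing index at the command $c_1$. By (14), agent 1 observes $x_1=c_1+\delta\nu_a$ and $\nabla f_1(x_1)=\varphi'\delta\nu_a+\eta x_1$.

Use the levels $\ell_i(t)=t$ and $\ell_i'(t)=t+1$. Under (13) in round $t$, index $t+1$ beats every larger index. The instance is therefore hidden.

The solution lies in the span of the $\nu_a$. Its coordinates in that basis, and $R$, depend neither on $N$ nor on the random signs. By strong convexity they are continuous in $\varepsilon$. In particular, (2) and (5) supply the moment bound of Lemma 4.

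At $\varepsilon=0$, the vector $\xi=\frac{\varphi'\delta}M\sum_a\nu_a$ is a subgradient of $g$ at every point of the line $\mathbb R\xi$. By (14), $\nabla\hat g=\xi$ on this line. Thus

$$x_1^*=-\xi/\eta',\qquad\rho:=\|x_1^*\|\ge\frac{(\kappa-1)\delta}{2\sqrt M}.$$

Moreover $F=\eta'\rho^2/2\le\eta\rho^2$ and $F'\le\eta\rho^2$, so $R\le2\rho$.

On the event of Lemma 4, $|\langle\nu_a,x_1(k)\rangle|\le\varepsilon$ for the $M/2$ indices $a>k+1$. Average the square of (5) over the signs, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain

$$\rho/\sqrt2\le2Ce^{-k/K}\rho+\Gamma\delta\le\rho/5+\Gamma\delta.$$

Hence $\Gamma\delta\ge\rho/2$, which proves the second bound.

*Step 3: proof of (ii).* There is no disturbance. Fix $k$, and let $M=3+\lfloor6\theta k/n\rfloor$ and $d_i=\nu_1$. For $1\le a<M$ put $e_a=(\nu_a-\nu_{a+1})/\sqrt2$.

Agents in the left third of the path *own* the odd indices $a$. Those in the right third own the even indices, and the others own none. Set

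$$f_i(x)=\frac\varphi2\|x\|^2-\frac{\varphi'}2\sum_{a\text{ owned by }i}\big(|\langle e_a,x\rangle|-2\varepsilon\big)_+^2.$$

The vectors $e_a$ owned by one agent are orthonormal, so Assumption 1 holds.

Start all levels at 1. Let $\ell_i'=\ell_i+1$ if agent $i$ owns $\ell_i$, and $\ell_i'=\ell_i$ otherwise. The next level of an agent is the largest $\ell_j'$ among itself and its working neighbors. Under (13), the terms with $a>\ell_i$ contribute nothing to the gradient, so the instance is hidden.

Consecutive levels are created at opposite ends of the path. Each level beyond 2 thus needs at least $n/3$ further working rounds. By Markov's inequality, with probability at least $1/2$ at most $2\theta k$ of the first $k$ rounds work. On that event all levels $\ell_i(k)$ are below $M$.

At $\varepsilon=0$ we have

$$x_i^*=\varphi^{-1}\Big(I+(\kappa-1)\sum_{a\text{ owned by }i}e_ae_a^T\Big)\mu^*.$$

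Write the solution $\mu^*/\varphi$ of a middle agent as $\sum_a\pi_a\nu_a$. Feasibility becomes

$$\Big(3I+\frac{\kappa-1}2\Lambda\Big)\pi=(3,0,\dots,0)^T,$$

where $\Lambda$ is the Laplacian of the unweighted path on $M$ vertices. Rows $2,\dots,M$ give

$$\pi_a\propto\cosh\big(\vartheta(M+\tfrac12-a)\big),\qquad\vartheta^2\le2\cosh\vartheta-2=\frac6{\kappa-1}.$$

Summing all rows gives $\sum_a\pi_a=1$, so all $\pi_a$ are positive. The first row gives $\pi_1\ge6/(\kappa+5)\ge1/\kappa$. Hence $\pi_M\ge e^{-\vartheta(M-1)}/\kappa$. Also $F,F'\le n\varphi/2$, so $R^2\le2n\kappa$.

Apply Lemma 4 and pass to the limit as in Step 2. The component along $\nu_M$ of a middle agent yields

$$\frac{e^{-\vartheta(M-1)}}{\sqrt2\,\kappa}\le Ce^{-k/K}\sqrt{2n\kappa}.$$

This holds for every $k$. Therefore $1/K\le6\theta\vartheta/n$, and (ii) follows from $6\sqrt6<15$. ∎

**Remark 2.** On every network and for every $K\ge320\tau\sqrt\kappa$, Theorems 2 and 3 show that the best gain with $C=2$ has order exactly $\sqrt\kappa+\kappa/\sqrt K$ for $\kappa\ge2$. The bound on $K$ is a worst-case statement over networks. Steps 2 and 3 use large $u$, and we make no optimality claim for a scalar resource.

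## VI. Convergence over Dependent and Directed Networks

Lemma 1 does not involve the network, so Step 4 can be replaced.

**Assumption 4.** Each $W(k)$ is doubly stochastic and $\mathcal F_{k+1}$-measurable. There is an integer $T$ such that, for all $k$, the product $\Phi=W(k+T-1)\cdots W(k)$ satisfies $\mathbb E_k[\Phi^T\Pi\Phi]\preceq\Pi/2$.

This permits one-way links, bursts of failures and adaptively chosen topologies. We borrow repeated averaging and error feedback from [7].

**Algorithm 2.** Use common stepsizes and an extra variable with $\boldsymbol m(0)=0$. Put $\varrho=1-\beta/4$ and $\Omega=\sum_{t<T}\varrho^t$. Repeat the following cycle of $2T$ rounds.

1. For $T$ rounds, run Steps 1–3 of Algorithm 1 with $\boldsymbol s,\boldsymbol b$ frozen. From the prices $\boldsymbol p_0,\dots,\boldsymbol p_{T-1}$ form $\boldsymbol p=\Omega^{-1}\sum_t\varrho^{T-1-t}\boldsymbol p_t$.
2. For $T$ rounds, hold $\boldsymbol y,\boldsymbol z$ and the commands, and average over the network to obtain
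$$\boldsymbol s^+=\Phi\boldsymbol p,\qquad\boldsymbol m^+=\Phi(\boldsymbol m+\gamma\boldsymbol p),\qquad\boldsymbol b^+=\boldsymbol b+\boldsymbol m^+-\boldsymbol m-\gamma\boldsymbol p.$$

**Theorem 4.** Suppose Assumptions 1, 3 and 4 hold. For every $K\ge640T\sqrt\kappa$, Algorithm 2 attains (5) with $C=2$ and $\Gamma=\max\{7\sqrt\kappa,\ 56\kappa/\sqrt K\}$.

*Proof.* Take $\eta_i$, $\varphi_i$ and the initial values as in Theorem 2, and set

$$\alpha=\min\Big\{1,\frac K{64\kappa}\Big\},\quad\beta=\frac{16}K,\quad\sigma=\frac2{\sqrt{\eta\varphi}},\quad\gamma=\frac\sigma{16},\quad r=\frac1{160\sqrt\kappa}.$$

Then (8) holds and $\beta T/4\le r$, so $1-r\le\varrho^T$.

The update preserves $\boldsymbol1^T\boldsymbol b=0$, and $\boldsymbol e=\tilde{\boldsymbol b}-\check{\boldsymbol m}$ satisfies $\boldsymbol e^+=\boldsymbol e-\gamma\check{\boldsymbol p}$. Let

$$U=\frac\sigma2\|\tilde{\boldsymbol s}\|^2+\frac{\|\boldsymbol e\|^2}{2\gamma}+\frac{\|\check{\boldsymbol m}\|^2}\gamma.$$

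Define $\boldsymbol v$ and $J$ from the averaged price $\boldsymbol p$ through (7). Conditionally on the start of the second phase,

$$\mathbb E\|\tilde{\boldsymbol s}^+\|^2\le\|\tilde{\boldsymbol p}\|^2-\tfrac12\|\check{\boldsymbol p}\|^2,\qquad\mathbb E\|\check{\boldsymbol m}^+\|^2\le\tfrac34\|\check{\boldsymbol m}\|^2+\tfrac32\gamma^2\|\check{\boldsymbol p}\|^2.$$

Combine these with (10) and $\langle\check{\boldsymbol p},\check{\boldsymbol m}\rangle\le2\gamma\|\check{\boldsymbol p}\|^2+\|\check{\boldsymbol m}\|^2/(8\gamma)$. The coefficient of $\|\check{\boldsymbol p}\|^2$ is $4\gamma-\sigma/4=0$, so

$$\mathbb EU^+\le U-\langle\tilde{\boldsymbol p},\tilde{\boldsymbol v}\rangle-\frac\sigma2\|\boldsymbol s-\boldsymbol p\|^2-\frac{\|\check{\boldsymbol m}\|^2}{8\gamma}.$$

Since $\boldsymbol e=\tilde{\boldsymbol v}-\check{\boldsymbol m}-\sigma(\boldsymbol s-\boldsymbol p)$, we also have

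$$U\le\sigma\|\tilde{\boldsymbol p}\|^2+\frac{24}\sigma\|\tilde{\boldsymbol v}\|^2+25\sigma\|\boldsymbol s-\boldsymbol p\|^2+\frac5{2\gamma}\|\check{\boldsymbol m}\|^2.$$

Adding $r$ times this inequality to the previous one gives $\mathbb EU^+\le(1-r)U-J$.

Let $H=\sum_iS_i/\beta$. In the first phase, Lemma 1 gives

$$H_{t+1}\le\varrho H_t+J_t+\varphi\|\boldsymbol\zeta_t\|^2/\alpha.$$

For frozen $\boldsymbol s,\boldsymbol b$, the quantity $J$ is concave in the price, so $\sum_t\varrho^{T-1-t}J_t\le\Omega J$. The value $V_j$ of $H+\Omega U$ at the start of cycle $j$ therefore satisfies $\mathbb EV_{j+1}\le\varrho^T\mathbb EV_j+\Omega\varphi\delta^2/\alpha$. Since $\Omega=4(1-\varrho^T)/\beta$,

$$\mathbb EV_j\le\varrho^{jT}V_0+\frac{4\varphi\delta^2}{\alpha\beta}.$$

Within a cycle, maximizing over the price and applying Cauchy–Schwarz gives

$$J_t\le\frac{\|\boldsymbol e+\check{\boldsymbol m}+\sigma\tilde{\boldsymbol s}\|^2}{4\sigma}\le\frac{3\gamma+2\sigma}{4\sigma}U\le U.$$

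So in every round $k$ of cycle $j$ we have $\mathbb EH\le\mathbb EV_j+4\varphi\delta^2/(\alpha\beta)$. Also $jT\ge k/2-T$, which gives $\varrho^{jT}\le e^re^{-2k/K}$.

Initially $U\le8\sqrt\kappa(F+F')$, and $\beta\Omega\le4r$. Hence $e^r\beta V_0\le1.7e^r(F+F')\le\eta R^2$. Using $\eta\|\tilde{\boldsymbol c}\|^2\le4\beta H$, we conclude that

$$\|\boldsymbol c(k)-\boldsymbol x^*\|_E^2\le4e^{-2k/K}R^2+32\kappa\delta^2/\alpha.$$

By (2), the gain is at most $7\sqrt{\kappa/\alpha}$. ∎

The lossy path with $n=3$ satisfies Assumption 4 with $T=\lceil2/\theta\rceil\le3/\theta$. By Theorem 3, both orders in Theorem 4 are optimal over this class of networks.

## VII. Comparison with the State of the Art

In the notation of [1, Theorem 1], one has $1-s_1\le2\lambda$, $1-s_2\le2\beta\eta\lambda$ and $1-\underline\lambda_n\ge\lambda$. The stepsize condition there thus forces $\alpha<4\lambda/\kappa$, while the certified contraction factor is at least $1-\alpha$. Theorem 2 improves this time constant by a factor of order at least $\sqrt\kappa$ on every network.

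A sharper analysis of DTA could not yield Theorem 2. With its own stepsizes $\alpha,\beta>0$ and $\boldsymbol y(0)=\boldsymbol x(0)-\boldsymbol d$, DTA is

$$\boldsymbol x^+=\boldsymbol x+\boldsymbol\zeta-\alpha\boldsymbol y-\beta L(k)\nabla f(\boldsymbol x),\qquad\boldsymbol y^+=W(k)\boldsymbol y+\boldsymbol x^+-\boldsymbol x.$$

**Proposition 1.** Let $\kappa\ge2$ and $\Theta=\kappa\lambda_{\max}(\bar L)/(2\lambda)$. Suppose undisturbed DTA converges in mean square for all costs satisfying Assumption 1, all demands and all initial states. Then its worst-case contraction factor is at least $1-1/\Theta$, and its gain is at least $\Theta$.

*Proof.* Take $u=1$, $f_i(x)=hx^2/2$ and $\boldsymbol1^T\boldsymbol d=0$. Along an eigenvector of $\bar L$ with eigenvalue $\lambda'>0$, the means of $(\boldsymbol x,\boldsymbol y)$ evolve by the matrix

$$\begin{pmatrix}1-\beta h\lambda'&-\alpha\\-\beta h\lambda'&1-\lambda'-\alpha\end{pmatrix}.$$

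Every initial pair can be produced by a choice of $\boldsymbol x(0)$ and $\boldsymbol d$, so this matrix is stable. Its off-diagonal entries have a positive product. Its eigenvalues are therefore real and lie on opposite sides of $1-\beta h\lambda'$.

Taking $h=\varphi$ and $\lambda'=\lambda_{\max}(\bar L)$ gives $\beta\varphi\lambda_{\max}(\bar L)<2$, that is, $\beta\eta\lambda<1/\Theta$. Taking $h=\eta$ and $\lambda'=\lambda$ then gives an eigenvalue above $1-1/\Theta$. A constant disturbance of norm $\delta$ along this eigenvector drives the means to $(\delta/(\beta\eta\lambda),0)$, so the gain is at least $\Theta$. ∎

On a lossy path, the gain of DTA is thus at least of order $\kappa n^2$. The gain in Theorem 2 never exceeds $5\kappa^{3/4}$.

Methods that spend order $\tau$ communication rounds on each gradient, as [4] does on fixed networks, also miss the trade-off. At the accelerated rate their outer iteration has time constant $O(\sqrt\kappa)$. For bounded $C$, Theorem 3(i) applied to that iteration forces a gain of order at least $\kappa^{3/4}$. At the same rate, Theorem 2 gives $O(\sqrt\kappa+\kappa^{3/4}/\sqrt\tau)$.

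## VIII. Conclusion

We determined, up to absolute constants, the least disturbance gain compatible with any time constant $K\ge320\tau\sqrt\kappa$ in distributed resource allocation. This gain does not depend on the network, and it is attained by an algorithm whose stability can be checked locally. The optimal tuning still uses global constants. Removing that requirement, and finding the trade-off for a scalar resource, remain open.

## Appendix A: Proof of Lemma 1

We drop the index $i$, also from $\eta_i,\varphi_i,\kappa_i$. The function $h$ is convex, has a $\varphi$-Lipschitz gradient, and satisfies $h(w)\ge\frac\eta4\|w-x^*\|^2$ and $h(x^*)=0$. Since $c$ is a convex combination of $z$ and $y$, we get $\eta\|\tilde c\|^2\le4S$.

Put $G=\nabla h(x)$ and $\Delta=v-y$. Equation (6) becomes

$$\tilde p=G+\tfrac\eta2\tilde v+4\alpha\varphi\Delta.\tag{16}$$

Convexity and smoothness give

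$$h(x)+\langle G,z-x\rangle\le h(z),\qquad h(x)+\langle G,x^*-x\rangle\le-\frac{\|G\|^2}{2\varphi}.$$

The point $\hat z=(1-\alpha)z+\alpha v$ satisfies $\hat z-x=\alpha\Delta-\zeta$. Therefore

$$\begin{aligned}h(\hat z)&\le h(x)+\langle G,\hat z-x\rangle+\tfrac\varphi2\|\alpha\Delta-\zeta\|^2\\&\le(1-\alpha)h(z)-\frac{\alpha\|G\|^2}{2\varphi}+\alpha\langle G,\tilde v\rangle+\alpha^2\varphi\|\Delta\|^2+\varphi\|\zeta\|^2.\end{aligned}$$

By (8), $\beta\le\alpha$ and $4\alpha\beta\kappa\le1$. Thus $z^+=z+\frac\beta\alpha(\hat z-z)$ and $y^+$ are convex combinations, and

$$\frac{h(z^+)-h(z)}\beta\le\frac{h(\hat z)-h(z)}\alpha,$$

$$\frac\eta{2\beta}\big(\|\tilde y^+\|^2-\|\tilde y\|^2\big)\le2\alpha\varphi\big(\|\tilde v\|^2-\|\tilde y\|^2\big)=4\alpha\varphi\langle\Delta,\tilde v\rangle-2\alpha\varphi\|\Delta\|^2.$$

Adding these and using (16), we obtain

$$\frac{S^+-S}\beta\le\langle\tilde p,\tilde v\rangle-h(z)-Q+\frac\varphi\alpha\|\zeta\|^2,\qquad Q=\frac{\|G\|^2}{2\varphi}+\frac\eta2\|\tilde v\|^2+\alpha\varphi\|\Delta\|^2.$$

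Apply Cauchy–Schwarz to (16) and to $\tilde y=\tilde v-\Delta$:

$$\|\tilde p\|^2\le(2\varphi+\tfrac\eta2+16\alpha\varphi)Q\le20\varphi Q,\qquad\tfrac\eta2\|\tilde y\|^2\le\Big(1+\frac1{2\alpha\kappa}\Big)Q\le2Q.$$

Splitting $Q=Q/2+Q/4+Q/4$ gives

$$h(z)+Q\ge\frac S4+\frac\eta8\|\tilde v\|^2+\frac{\|\tilde p\|^2}{80\varphi}.$$

Restore the indices, sum over the agents, and use $\eta_i\ge\eta$ and $\varphi_i\le\varphi$. ∎

## Appendix B: Proof of Lemma 2

Put $\lambda_B=\lambda\underline\gamma$, $a_1=\overline\sigma/(2\underline\gamma)$ and $a_2=\sqrt{\overline\sigma/\lambda_B}$. Comparing edge weights gives $\bar B\succeq\lambda_B\Pi$ and $\bar A\preceq a_1\bar B$. The weighted degree of agent $i$ in $A$ is at most $\sigma_i/2$, so $A\preceq D_\sigma$. Hence $AD_\sigma^{-1}A\preceq A$ and $A^2\preceq\overline\sigma A$.

Write $\|\cdot\|_*=\|\cdot\|_{\bar B^\dagger}$, $P=\langle\boldsymbol p,\bar A\boldsymbol p\rangle$ and $U_0=\frac12\|\tilde{\boldsymbol s}\|_{D_\sigma}^2+\frac12\|\tilde{\boldsymbol b}\|_*^2$. Step 4 and (9) give

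$$\mathbb E_k\|\tilde{\boldsymbol s}^+\|_{D_\sigma}^2\le\|\tilde{\boldsymbol p}\|_{D_\sigma}^2-P,\qquad\mathbb E_k\|\tilde{\boldsymbol b}^+\|_*^2\le\|\tilde{\boldsymbol b}\|_*^2-2\langle\tilde{\boldsymbol b},\tilde{\boldsymbol p}\rangle+P/2.$$

By (10),

$$\mathbb E_kU_0^+\le U_0-\langle\tilde{\boldsymbol p},\tilde{\boldsymbol v}\rangle-P/4-\tfrac12\|\boldsymbol s-\boldsymbol p\|_{D_\sigma}^2.\tag{17}$$

To obtain a contraction we add a cross term. Let $\boldsymbol\psi=\bar B^\dagger\tilde{\boldsymbol b}$ and $X=-\langle\boldsymbol\psi,D_\sigma\tilde{\boldsymbol s}\rangle$. Since $\|\boldsymbol\psi\|^2\le\|\tilde{\boldsymbol b}\|_*^2/\lambda_B$, we have $|X|\le a_2U_0$. The updates are

$$\boldsymbol\psi^+=\boldsymbol\psi-\bar B^\dagger B\boldsymbol p,\qquad D_\sigma\tilde{\boldsymbol s}^+=D_\sigma\tilde{\boldsymbol p}-A\boldsymbol p=D_\sigma\tilde{\boldsymbol s}+\tilde{\boldsymbol b}-\tilde{\boldsymbol v}-A\boldsymbol p.$$

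It follows that

$$\mathbb E_kX^+-X=-\|\tilde{\boldsymbol b}\|_*^2+\langle\boldsymbol\psi,\tilde{\boldsymbol v}\rangle+\langle\boldsymbol\psi,\bar A\boldsymbol p\rangle+\langle\check{\boldsymbol p},D_\sigma\tilde{\boldsymbol p}\rangle-\mathbb E_k\langle\bar B^\dagger B\boldsymbol p,A\boldsymbol p\rangle.$$

The last four terms are at most, in order,

$$\tfrac14\|\tilde{\boldsymbol b}\|_*^2+\frac{\|\tilde{\boldsymbol v}\|^2}{\lambda_B},\qquad\tfrac14\|\tilde{\boldsymbol b}\|_*^2+a_1P,\qquad\overline\sigma\|\tilde{\boldsymbol p}\|^2,\qquad\sqrt{\frac P2}\sqrt{\frac{\overline\sigma P}{\lambda_B}}\le a_2P.$$

Together with $\frac12\|\tilde{\boldsymbol s}\|_{D_\sigma}^2\le\|\boldsymbol s-\boldsymbol p\|_{D_\sigma}^2+\overline\sigma\|\tilde{\boldsymbol p}\|^2$, this yields

$$\mathbb E_kX^+-X\le-U_0+\frac{\|\tilde{\boldsymbol v}\|^2}{\lambda_B}+2\overline\sigma\|\tilde{\boldsymbol p}\|^2+(a_1+a_2)P+\|\boldsymbol s-\boldsymbol p\|_{D_\sigma}^2.\tag{18}$$

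The definition of $r$ gives

$$\frac{2r}{\lambda_B}\le\frac\eta8,\qquad4r\overline\sigma\le\frac1{80\varphi},\qquad2ra_1\le\frac18.$$

Multiplying the first two gives $(2ra_2)^2\le1/1280$. By Jensen's inequality and (9), $\bar B\preceq\bar A/2$, so $a_1\ge2$ and $2r\le1/16$.

Set $U=U_0+2rX$. Then $U_0/2\le U\le2U_0$, which proves the first claim. Adding $2r$ times (18) to (17) gives

$$\mathbb E_kU^+\le U-2rU_0-J\le(1-r)U-J.\qquad∎$$

## Appendix C: Proof of Lemma 3

In case (b), $\mathbb E[B\bar B^\dagger B]\preceq\gamma\chi\bar L\preceq\sigma\bar L/4=\bar A/2$.

In case (a), all sums run over the edges $e=\{i,j\}$ with $\mathbb Ew_e>0$. Let $\gamma_e=\min\{\gamma_i,\gamma_j\}$ and $\sigma_e=\min\{\sigma_i,\sigma_j\}$. The hypothesis at both endpoints implies $\gamma_e\mathbb Ew_e^2\le\sigma_e(\mathbb Ew_e)^2/4$. For any $\boldsymbol p,\boldsymbol q$, Cauchy–Schwarz over the edges gives

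$$\langle\boldsymbol q,B\boldsymbol p\rangle^2\le\langle\boldsymbol q,\bar B\boldsymbol q\rangle\sum_e\frac{\gamma_ew_e^2}{\mathbb Ew_e}\|p_i-p_j\|^2.$$

Choosing $\boldsymbol q=\bar B^\dagger B\boldsymbol p$ shows that $\|B\boldsymbol p\|_{\bar B^\dagger}^2$ is at most the last sum. The mean of that sum is at most

$$\tfrac14\sum_e\sigma_e\,\mathbb Ew_e\,\|p_i-p_j\|^2=\tfrac12\langle\boldsymbol p,\bar A\boldsymbol p\rangle.\qquad∎$$

## Appendix D: Proof of Lemma 4

Run a second copy of the algorithm with the same seed and network, and always answer its commands by the maps in the definition of a hidden instance. Call its commands $c_i'(t)$.

Condition on the seed and the network. By induction on $t$, the information of agent $i$ before round $t$ in this copy depends only on the $\nu_a$ with $a\le\ell_i(t)$. The remaining vectors are thus independent of $c_i'(t)$. For any $Y>0$,

$$\mathbb E\Big[\mathbf 1_{\{\|c_i'(t)\|\le Y\}}\sum_{a>\ell_i(t)}\langle\nu_a,c_i'(t)\rangle^2\Big]\le\frac{Y^2}N.$$

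The two runs issue the same commands up to and including the first round in which (13) fails. In that round, either the true command has norm above $Y$, or the second copy violates (13) with a command of norm at most $Y$. By Markov's inequality, the probability of a failure by round $k$ is at most

$$(k+1)\left(\frac{\max_{t\le k}\mathbb E\|\boldsymbol c(t)\|^2}{Y^2}+\frac{nY^2}{N\varepsilon^2}\right).$$

With $Y=N^{1/4}$ this tends to zero. ∎
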